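\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,square]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\IC}{\mathit{IC}}
\newcommand{\dom}{\mathsf{dom}}
\newcommand{\sat}{\mathsf{sat}}
\newcommand{\Sol}{\mathsf{Sol}}
\newcommand{\GZ}{\mathsf{GZ}}
\newcommand{\LPST}{\mathsf{LPST}}
\newcommand{\MR}{\mathsf{MR}}
\newcommand{\FLP}{\mathsf{FLP}}

\begin{document}

\title{Three-valued stable semantics for choice programs:\\ when is choosing safe?}
\author{Claude}
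\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Heyninck (2024) represents three answer set semantics by constructive stable fixpoints of non-deterministic operators, under a non-emptiness assumption on the program. We extend this representation to all choice programs and to a class of semantics that also contains the FLP semantics, using approximation operators on three-valued interpretations. Unlike his operators, ours yield the partial stable models of normal logic programs. One variant has a stable fixpoint whenever the immediate consequence operator has non-empty values. For sets of heads that have finite domains and include the atoms, we determine exactly when this guarantee is compatible with lower bounds that satisfy the facts of the program, and exactly when the semantics of Liu et al.\ can be represented on four-valued interpretations.
\end{abstract}

\section{Introduction}
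A rule such as $\{p,q\}=1\leftarrow s$ asks for exactly one of $p$ and $q$ and does not say which. Choice constructs of this kind \citep{simons2002} make the immediate consequence operator of a program non-deterministic. \citet{heyninck2024} studies them in non-deterministic approximation fixpoint theory (AFT). He introduces \emph{constructive stable} (c-stable) fixpoints and uses them to represent the answer sets of \citet{liu2010}, of \citet{marek2004} and, for atomic heads, of \citet{gelfond2014}. We call these semantics $\LPST$, $\MR$ and $\GZ$.

This representation leaves several gaps. It assumes that the operators never return the empty set, which excludes integrity constraints. It does not cover the semantics of \citet{faber2011} ($\FLP$) or of \citet{ferraris2011}, on which the main solvers are based, and for $\MR$ it needs a weakened notion of approximation operator. Moreover, a three-valued semantics is expected to give a meaning to programs without answer sets and to extend the partial stable models of normal logic programs. The existence of fixpoints is left open in that paper, and we shall see that its operators miss some partial stable models.

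The contributions of this paper are as follows.
\begin{enumerate}
\item For every choice program, and every semantics given by an \emph{activation} (Definition~\ref{def:act}), we construct a \emph{strict} and a \emph{lenient} approximation operator on three-valued interpretations whose total c-stable fixpoints are the answer sets. This covers $\GZ$, $\LPST$, $\MR$, $\FLP$ and, for atomic heads, the semantics of Ferraris. For the first four, the c-stable fixpoints of a normal logic program are exactly its partial stable models (Theorem~\ref{thm:main}).
\item Call a program \emph{coherent} if its immediate consequence operator has non-empty values. For every coherent program, finite or not, the lenient operator has a c-stable fixpoint (Theorem~\ref{thm:main}).
\item Lenient lower bounds need not satisfy the facts of the program. For sets of heads that have finite domains and include the atoms, we give a necessary and sufficient condition under which this can be avoided for all coherent programs. If it holds, the strict operator suffices. If it fails, no exact operator does (Theorem~\ref{thm:exist}).
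\item For heads with finite domains, a companion condition tells exactly when the $\LPST$ semantics of all coherent programs can be represented by four-valued approximation operators (Theorem~\ref{thm:four}).
\end{enumerate}

\noindent{\bf Outline of the Paper}: Section~\ref{sec:back} fixes the terminology. Section~\ref{sec:ops} defines the operators, and Section~\ref{sec:stable} states the representation and existence theorem. Section~\ref{sec:safe} gives the two characterizations. Sections~\ref{sec:rel} and~\ref{sec:concl} discuss related work and conclude. All propositions, theorems and the corollary are proved in the appendix.

\noindent{\bf Relation with Previous Work}: Theorem~\ref{thm:main} strengthens Proposition~10 of \citet{heyninck2024}, read as explained in Remark~\ref{rem:reading}. Well-founded sequences for non-deterministic operators and c-stable fixpoints are due to him. For $\GZ$ and $\LPST$, our strict operator keeps his lower bound.

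\section{Background and Preliminaries}\label{sec:back}

\subsection{Choice Rules and Programs}
Fix a set $\Ac$ of atoms. A \emph{choice atom} $C$ has a domain $\dom(C)\subseteq\Ac$ and a set of satisfiers $\sat(C)\subseteq\wp(\dom(C))$. A set $x\subseteq\Ac$ \emph{satisfies} $C$ if $x\cap\dom(C)\in\sat(C)$. The \emph{literals} $a$ and $\lnot a$ are the choice atoms with domain $\{a\}$ whose only satisfier is $\{a\}$ and $\emptyset$, respectively. In this way a set of atoms is also a set of choice atoms. Expressions such as $\{p,q\}=1$ and $\{p,q\}\neq1$ constrain the number of true atoms in the displayed domain.

A \emph{choice program} $\Pc$ is a set of rules $C\leftarrow C_1,\ldots,C_n$ built from choice atoms. Programs and domains may be infinite. A rule with $n=0$ is a \emph{fact}. We call $\Pc$ a \emph{normal choice program} if all bodies consist of literals, an \emph{aggregate program} if all heads are atoms, and a \emph{normal logic program} if both hold. The set of rules whose body $x$ satisfies is $\Pc(x)$, and $x$ is a \emph{model} if it satisfies the heads of these rules.

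For a set $H$ of choice atoms, let
\[
D(H)=\bigcup_{C\in H}\dom(C),\qquad
\Sol(H)=\{v\subseteq D(H)\mid v\text{ satisfies every }C\in H\}.
\]
The members of $\Sol(H)$ are the \emph{solutions} of $H$, and $H$ is \emph{satisfiable} if it has one. We apply these notions to sets of rules through their heads. We often use that
\begin{equation}\label{eq:restrict}
\text{if $v$ satisfies every member of $H$, then }v\cap D(H)\in\Sol(H).
\end{equation}
The \emph{immediate consequence operator} is $\IC_\Pc(x)=\Sol(\Pc(x))$. The program is \emph{coherent} if $\IC_\Pc(x)\neq\emptyset$ for all $x$.

A pair $(x,y)$ of sets of atoms is \emph{consistent} (three-valued) if $x\subseteq y$, and \emph{total} if $x=y$. We write $[x,y]=\{z\mid x\subseteq z\subseteq y\}$, and $(x,y)\leq_i(x',y')$ if $x\subseteq x'$ and $y'\subseteq y$. The following definition adapts the sub-satisfiability relations of \citet{liu2010} and the ternary satisfaction relations of \citet{vanbesien2022}.

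\begin{definition}\label{def:act}
An \emph{activation} for $\Pc$ is a map $R$ from consistent pairs to sets of rules such that $R(x,y)\subseteq\Pc(y)$ and $R(y,y)=\Pc(y)$. It is \emph{lower-monotone} if $R(x,y)\subseteq R(x',y)$ whenever $x\subseteq x'\subseteq y$.

A set $u\subseteq y$ is \emph{$(v,y)$-closed} if $v\cap y\cap D(R(u,y))\subseteq u$. A set $x\subseteq y$ is \emph{founded in $y$} if it is contained in every $(x,y)$-closed set. An \emph{$R$-answer set} is a model of $\Pc$ that is founded in itself.
\end{definition}

The four \emph{standard} activations put a rule in $R(x,y)$ if every $C$ in its body meets the following condition.
\begin{center}
\begin{tabular}{ll}
\toprule
$\GZ$ & $x\cap\dom(C)=y\cap\dom(C)\in\sat(C)$\\
$\LPST$ & every $z\in[x,y]$ satisfies $C$\\
$\MR$ & $y$ satisfies $C$, and so does some $z\subseteq x$\\
$\FLP$ & $x$ and $y$ satisfy $C$\\
\bottomrule
\end{tabular}
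\end{center}
The first three are lower-monotone. For them, a model $x$ is an answer set iff it is the least fixpoint of $u\mapsto x\cap D(R(u,x))$ on $[\emptyset,x]$, which is the usual test for these semantics \citep{marek2004,son2007,liu2010,vanbesien2022}.\footnote{In his $\MR$-operator, \citet{heyninck2024} asks for one $z\subseteq x$ that satisfies the whole body. This variant is a lower-monotone activation too.} For $\FLP$, Definition~\ref{def:act} gives the extension of the FLP semantics to choice heads by \citet{oetsch2012}. For aggregate programs, the relation by which \citet[Definition~15]{vanbesien2022} describe the semantics of Ferraris is a further activation; it depends on how the aggregates are written.

\subsection{Approximation Fixpoint Theory}
For families $X,Y$ of sets, $X\preceq^S Y$ means that every member of $Y$ contains a member of $X$, and $X\preceq^H Y$ means that every member of $X$ is contained in a member of $Y$. An \emph{operator} $\Oc=(\Oc_l,\Oc_u)$ assigns to every consistent pair two possibly empty families of subsets of $\Ac$. It is \emph{exact} for $\Pc$ if $\Oc_l(x,x)=\Oc_u(x,x)=\IC_\Pc(x)$ for all $x$. It is a \emph{non-deterministic approximation operator} (ndao) for $\Pc$ if, in addition,
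\[
(x,y)\leq_i(x',y')\ \text{ implies }\ \Oc_l(x,y)\preceq^S\Oc_l(x',y')\ \text{ and }\ \Oc_u(x',y')\preceq^H\Oc_u(x,y).
\]
A \emph{four-valued ndao} \citep{hab2024} is defined on all pairs, has non-empty values, and satisfies the same two conditions.

A \emph{well-founded sequence} of a set-valued map $F$ from $b$ is a sequence $(x_\alpha)_{\alpha\leq\gamma}$ with $x_0=b$, with $x_\alpha\subseteq x_{\alpha+1}\in F(x_\alpha)$ for $\alpha<\gamma$, and with unions at limit ordinals. We say that $F$ \emph{constructs $x$ from $b$} if such a sequence ends in $x$ and $x\in F(x)$.

\begin{definition}\label{def:stable}
A consistent pair $(x,y)$ is a \emph{c-stable fixpoint} of $\Oc$ if $\Oc_l(\cdot,y)$ constructs $x$ from $\emptyset$ and $\Oc_u(x,\cdot)$ constructs $y$ from $x$. For a four-valued ndao, \emph{four-valued c-stable fixpoints} are defined in the same way, except that $y$ is constructed from $\emptyset$.
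\end{definition}

\begin{remark}\label{rem:reading}
\citet{heyninck2024} states the four-valued version (with a meet at limit ordinals, which we read as a join). His upper bound for $\LPST$ and $\MR$ is $\bigcup_{z\in[x,y]}\IC_\Pc(z)$. It is empty at $(x,\emptyset)$ when $x\neq\emptyset$, so no upper sequence can leave $\emptyset$. The proof of his Proposition~10 checks only the lower sequence, and for total pairs this is precisely c-stability as defined above. Starting the upper sequence at $x$ is the convention of AFT on consistent pairs \citep{dmt2002}. Theorem~\ref{thm:four} shows that the four-valued version of the $\LPST$ representation cannot in general be obtained with any ndao.

His non-emptiness assumption, read on consistent pairs, is coherence. Applied to his $\LPST$ lower bound at an inconsistent pair, where every rule is vacuously active, it says that all heads of $\Pc$ are jointly satisfiable.
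\end{remark}

We use two known results. The first is the usual transfinite iteration of a monotone map.

\begin{fact}\label{fact:iter}
If $h:[b,t]\to[b,t]$ is monotone and $h(u)\in F(u)$ for all $u\in[b,t]$, then $F$ constructs the least fixpoint of $h$ from $b$.
\end{fact}

\begin{fact}[{\citealp[Proposition~3.1 and Theorem~3.7]{dmt2002}}]\label{fact:wf}
Let $A=(A_l,A_u)$ be a $\leq_i$-monotone map from consistent pairs to consistent pairs that sends total pairs to total pairs. Then there is a consistent pair $(x,y)$ such that $A_l(\cdot,y)$ maps $[\emptyset,y]$ into itself with least fixpoint $x$, and $A_u(x,\cdot)$ maps $[x,\Ac]$ into itself with least fixpoint $y$.
\end{fact}

\section{Approximation Operators for Choice Programs}\label{sec:ops}
We first explain why a new upper bound is needed.

\begin{example}\label{ex:normal}
The only partial stable model of $\Pc=\{r\leftarrow\lnot r;\ s\leftarrow r\}$ is $(\emptyset,\{r,s\})$. Each $\IC_\Pc(z)$ is $\{\{r\}\}$ or $\{\{s\}\}$, so $\{r,s\}\notin\bigcup_z\IC_\Pc(z)$. Hence this model is not a fixpoint of the $\LPST$- or $\MR$-operator of \citet{heyninck2024}, contrary to Remark~1 of that paper. It is not a fixpoint of his $\GZ$-operator either, whose upper bound at this pair is $\{\emptyset\}$.
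\end{example}

\paragraph*{The upper bound}
An upper bound has to combine the outcomes of different sets of rules. It cannot be required to satisfy all possibly active heads at once, since these may conflict even in a coherent program. Let $\Pc^l(x,y)=\LPST(x,y)$, and let $\Pc^u(x,y)$ consist of the rules in which every body element is satisfied by some $z\in[x,y]$. Define
\begin{align*}
\Qc(x,y)&=\{Q\mid \Pc^l(x,y)\subseteq Q\subseteq\Pc^u(x,y)\text{ and }Q\text{ is satisfiable}\},\\
U(x,y)&=\Bigl\{\bigcup_{Q\in\Qc(x,y)}g(Q)\ \Bigm|\ g(Q)\in\Sol(Q)\text{ for every }Q\in\Qc(x,y)\Bigr\},
\end{align*}
with the convention that $U(x,y)=\emptyset$ if $\Qc(x,y)=\emptyset$. In Example~\ref{ex:normal} this gives $U(\emptyset,\{r,s\})=\{\{r,s\}\}$.

\paragraph*{The lower bound}
An activation need not be $\leq_i$-monotone. We therefore distinguish the rules that must fire from those that may fire. The \emph{obligatory} rules are those that stay active under every refinement:
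\[
R^\circ(x,y)=\bigcap\{R(x',y')\mid x\subseteq x'\subseteq y'\subseteq y\}.
\]
The rules \emph{permitted} for a proposed lower bound $v$ are
\[
R^v(x,y)=
\begin{cases}
R(x,y)&\text{if $R$ is lower-monotone,}\\
\bigcap\{R(u,y)\mid u\in[x,y]\text{ is $(v,y)$-closed}\}&\text{otherwise.}
\end{cases}
\]
The set $y$ is always $(v,y)$-closed. In both cases,
\begin{equation}\label{eq:perm}
R^\circ(x,y)\subseteq R^v(x,y)\subseteq R(u,y)\quad\text{for every $(v,y)$-closed }u\in[x,y].
\end{equation}

\begin{definition}\label{def:ops}
The \emph{strict operator} is $\Oc^R_\Pc=(L,U)$, where
\[
L(x,y)=\{v\mid v\in\Sol(Q)\text{ for some $Q$ with }R^\circ(x,y)\subseteq Q\subseteq R^v(x,y)\}.
\]
The \emph{lenient operator} is $\widehat\Oc^R_\Pc=(\widehat L,U)$. If $x\neq y$ and $R^\circ(x,y)$ is satisfiable, then
\[
\widehat L(x,y)=L(x,y)\cup\{m(x,y)\},\qquad\text{where } m(x,y)=\bigcap\Sol(R^\circ(x,y)).
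\]
Otherwise $\widehat L(x,y)=L(x,y)$.
\end{definition}

The lenient operator thus has one extra option at a non-total pair: it may postpone its choices and derive only the atoms on which all solutions agree.

\begin{proposition}\label{prop:ndao}
For every choice program $\Pc$ and every activation $R$, both $\Oc^R_\Pc$ and $\widehat\Oc^R_\Pc$ are ndaos for $\Pc$.
\end{proposition}

\begin{proposition}\label{prop:agree}
Let $R$ be a standard activation and let $(x,y)$ be consistent.
\begin{enumerate}
\item If $R\in\{\GZ,\LPST\}$, then $L(x,y)=\Sol(R(x,y))$.
\item If $\Pc$ is a normal choice program, then $L(x,y)=\Sol(\Pc^l(x,y))$.
\item If every head is satisfiable and its satisfiers are closed upwards within its domain, then $U(x,y)=\Sol(\Pc^u(x,y))$.
\end{enumerate}
\end{proposition}

Consequently, if disjunctive heads are read as ``at least one'' constraints and bodies consist of literals, the strict operator agrees on consistent pairs with the operator for disjunctive programs of \citet{hab2024}. For aggregate programs, $\Oc^\LPST_\Pc$ is the operator of \citet{pelov2007} with ultimate approximations of the aggregates.

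For activations that are not lower-monotone, $R^v$ looks ahead at the closed sets of the whole program. The next example shows that $\FLP$ cannot be obtained from a lower-monotone test on individual rules.

\begin{example}\label{ex:flp}
Let $C$ be $\{a,b\}\neq1$, let $y=\{a,b\}$, and consider
\[
\Pc=\{a\leftarrow C;\ \ b\leftarrow C;\ \ a\leftarrow b;\ \ b\leftarrow a\},
\]
a variant of the familiar programs that separate $\FLP$ from $\LPST$ \citep{son2007}. Suppose that a lower-monotone activation judges each rule independently of the rest of the program and always yields the $\FLP$-answer sets. As $y$ is an $\FLP$-answer set of $\Pc$, some $r\in\Pc$ is active at $(\emptyset,y)$. By symmetry, let its head be $a$. As $y$ is an $\FLP$-answer set of $\{a\leftarrow;\ b\leftarrow a\}$, the rule $b\leftarrow a$ is active at $(\{a\},y)$. So $y$ is accepted for $\{r;\ b\leftarrow a\}$. But $\FLP$ rejects it: $\emptyset$ is closed if $r$ is $a\leftarrow b$, and $\{b\}$ is closed if $r$ is $a\leftarrow C$.
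\end{example}

\section{Stable Semantics}\label{sec:stable}
We begin with the two halves of the stable construction. No finiteness assumption is needed for either.

\begin{proposition}\label{prop:halves}
Let $\Pc$ be a choice program and $R$ an activation.
\begin{enumerate}
\item If $y$ is a model of $\Pc$, then $L(\cdot,y)$ constructs some subset of $y$ from $\emptyset$.
\item $U(x,\cdot)$ constructs some set from $x$ iff $x$ is contained in a member of $\IC_\Pc(x)$. The ``only if'' part holds for the upper bound of every exact operator.
\end{enumerate}
\end{proposition}

A \emph{monotone choice} for a set $\Hc$ of choice atoms is a map $f$ that assigns a solution $f(H)\in\Sol(H)$ to every satisfiable $H\subseteq\Hc$, such that $H\subseteq H'$ implies $f(H)\subseteq f(H')$. We call a choice atom \emph{Horn} if the intersection of any non-empty family of its satisfiers is a satisfier. We can now state the main result.

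\begin{theorem}\label{thm:main}
Let $\Pc$ be any choice program, let $R$ be any activation for it, and let $\Oc$ be $\Oc^R_\Pc$ or $\widehat\Oc^R_\Pc$.
\begin{enumerate}
\item If $(x,y)$ is a c-stable fixpoint of $\Oc$, then $x$ is founded in $y$.
\item $(x,x)$ is a c-stable fixpoint of $\Oc$ iff $x$ is an $R$-answer set of $\Pc$.
\item If $\Pc$ is a normal logic program and $R$ is standard, then the c-stable fixpoints of $\Oc$ are exactly the partial stable models of $\Pc$.
\item If $\Pc$ is coherent, then $\widehat\Oc^R_\Pc$ has a c-stable fixpoint.
\item If $\Pc$ is coherent and its set of heads has a monotone choice, then $\Oc^R_\Pc$ has a c-stable fixpoint. A monotone choice exists if the heads are jointly satisfiable, and also if they are all Horn.
\end{enumerate}
\end{theorem}

Items 4 and 5 give existence under the two readings of the non-emptiness assumption in Remark~\ref{rem:reading}. Replacing the upper bound alone would not achieve this: the distinction between obligatory and permitted rules matters as well.

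\begin{example}
Let $\Pc=\{a\leftarrow\{a,b\}\neq1;\ b\leftarrow\lnot b\}$ over $\Ac=\{a,b\}$, and pair the lower bound $\Sol(\MR(x,y))$ of \citet{heyninck2024} with $U$. In a consistent fixpoint $(x,y)$, the second rule forces $b\in y\setminus x$. If $a\notin y$, then $x=\emptyset$ and the first rule is in $\Pc^u(x,y)$, which is impossible. So $y=\{a,b\}$, the first rule is in $\MR(x,y)$, and $x=\{a\}$. Since $\IC_\Pc(\{a\})=\{\{b\}\}$, Proposition~\ref{prop:halves} shows that there is no c-stable fixpoint. For $\Oc^\MR_\Pc$, the first rule is permitted but not obligatory at $(\emptyset,\{a,b\})$, and this pair is c-stable.
\end{example}

\section{Safe Choices}\label{sec:safe}
An operator \emph{respects facts} if every member of every $\Oc_l(x,y)$ satisfies the heads of all facts of $\Pc$. For the standard activations the strict operator has this property. The lenient operator may lack it, and sometimes has to.

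\begin{example}\label{ex:none}
The program $\Pc=\{\{p,q\}=1\leftarrow;\ \ q\leftarrow p,\lnot q;\ \ p\leftarrow q,\lnot p\}$ over $\Ac=\{p,q\}$ is coherent. A lower bound that satisfies the fact is $\{p\}$ or $\{q\}$. Since $\IC_\Pc(\{p\})=\{\{q\}\}$ and $\IC_\Pc(\{q\})=\{\{p\}\}$, no exact operator that respects facts has a c-stable fixpoint. For $\widehat\Oc^\LPST_\Pc$ the pair $(\emptyset,\{p,q\})$ is c-stable, with upper sequence $\emptyset,\{p\},\{p,q\}$.
\end{example}

In this example each way of satisfying the fact can be overruled by further heads. We show that this is the only obstacle. Fix a set $\Hc$ of choice atoms, and say that a program is \emph{over} $\Hc$ if all its heads belong to $\Hc$. Bodies are not restricted.

\begin{definition}
Let $H\subseteq\Hc$. A solution $v$ of $H$ is \emph{safe} if every satisfiable $H'$ with $H\subseteq H'\subseteq\Hc$ has a solution that contains $v$.
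\end{definition}

\begin{theorem}\label{thm:exist}
Let $\Hc$ be a set of choice atoms with finite domains that contains every atom of $\Ac$. The following are equivalent.
\begin{enumerate}
\item For every coherent program $\Pc$ over $\Hc$ and every activation $R$, the strict operator $\Oc^R_\Pc$ has a c-stable fixpoint.
\item For every finite coherent normal choice program over $\Hc$, some exact operator that respects facts has a c-stable fixpoint.
\item Every satisfiable set of the form $\{C\}\cup B$, with $C\in\Hc$ and $B\subseteq\dom(C)$, has a safe solution.
\item $\Hc$ has a monotone choice.
\end{enumerate}
Suppose that these conditions fail and $\Ac$ is infinite. Assign to every finite coherent normal choice program over $\Hc$ an exact operator that respects facts and makes $(x,x)$ c-stable for every $\LPST$-answer set $x$. Then it is NP-hard to decide, given such a program, whether its operator has a c-stable fixpoint.
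\end{theorem}

Condition 2 does not require monotonicity and lets the operator depend arbitrarily on the program. So if any exact operators that respect facts guarantee existence over $\Hc$, then the strict operators do.

Existence needs \emph{some} solution to be safe. The four-valued form of the representation theorem needs \emph{all} of them to be safe.

\begin{theorem}\label{thm:four}
Let $\Hc$ be a set of choice atoms with finite domains. The following are equivalent.
\begin{enumerate}
\item Every coherent program over $\Hc$ has a four-valued ndao whose total four-valued c-stable fixpoints are exactly the pairs $(x,x)$ with $x$ an $\LPST$-answer set.
\item Every solution of every $H\subseteq\Hc$ is safe.
\end{enumerate}
\end{theorem}

\begin{example}
Let $E$ be the free choice with domain $\{p\}$ and satisfiers $\emptyset$ and $\{p\}$. The program $\Pc=\{E\leftarrow;\ \lnot p\leftarrow\lnot p\}$ has jointly satisfiable heads and the $\LPST$-answer set $\{p\}$. Every four-valued ndao for it has $\Oc_u(\{p\},\emptyset)\preceq^H\IC_\Pc(\emptyset)=\{\emptyset\}$, so the upper sequence never leaves $\emptyset$.

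For $\MR$ and $\FLP$ the four-valued form fails even with atomic heads. The set $\{a,b\}$ is an answer set of the program $\Pc$ in Example~\ref{ex:flp} under both. A member of $\Oc_u(\{a,b\},\emptyset)$ must lie below a member of $\IC_\Pc(\{a\})=\{\{b\}\}$ and below a member of $\IC_\Pc(\{b\})=\{\{a\}\}$, so it is empty.
\end{example}

When heads may be renamed freely, both criteria become explicit. Following \citet{schaefer1978}, call $C$ \emph{1-valid} if $\dom(C)\in\sat(C)$.

\begin{corollary}\label{cor:dich}
Let $\Ac$ be infinite. Let $\Hc$ be a set of satisfiable choice atoms with finite domains that contains every atom and is closed under injective renaming of atoms.
\begin{enumerate}
\item The conditions of Theorem~\ref{thm:exist} hold iff all members of $\Hc$ are 1-valid or all are Horn.
\item The conditions of Theorem~\ref{thm:four} hold iff all members of $\Hc$ are 1-valid or all have exactly one satisfier.
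\end{enumerate}
\end{corollary}

For instance, satisfiable cardinality heads with only a lower bound are 1-valid, and those with only an upper bound are Horn. Either kind alone guarantees a c-stable fixpoint of the strict operator for coherent programs. Allowing both $\{p,q\}\geq1$ and $\{p,q\}\leq1$ does not. Table~\ref{tab:sum} summarizes the results.

\begin{table}[ht]
\centering\small
\begin{tabular}{lccc}
\toprule
Members of $\Hc$ & Four-valued $\LPST$ & Existence, & Existence,\\
 & representation & facts respected & lenient\\
\midrule
all 1-valid, or all with one satisfier & yes & yes & yes\\
all Horn, but not as above & no & yes & yes\\
any other case & no & no & yes\\
\bottomrule
\end{tabular}
\caption{What can be guaranteed for all coherent programs over $\Hc$, under the assumptions of Corollary~\ref{cor:dich}.}\label{tab:sum}
\end{table}

\section{Related Work}\label{sec:rel}
The closest work is that of \citet{heyninck2024} and its precursor for normal choice programs \citep{heyninck2023}. Both build on non-deterministic AFT \citep{hab2024,hb2023}, where stable fixpoints are defined by minimality and are known not to exist in general. Three-valued and well-founded semantics for aggregate programs are due to \citet{pelov2007}. There the heads are atoms, so the conflicts studied in Section~\ref{sec:safe} do not arise.

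\citet{vanbesien2022} describe the five semantics considered here by ternary satisfaction relations, for atomic heads. They show that the relations for $\MR$, $\FLP$ and Ferraris's semantics are not monotone in the precision order, and so do not induce deterministic approximators. Proposition~\ref{prop:ndao} is compatible with this, because our lower bounds for these semantics can be non-deterministic even when all heads are atoms. Firing only some of the applicable rules is an idea from the computations of \citet{liu2010}.

Our existence proof selects a deterministic approximator inside an ndao and applies the theorem of \citet{dmt2002}. Related reductions to the deterministic case are the program instances of \citet{son2007} and the theory of stable revision of \citet{killen2025}. The names Horn and 1-valid come from the classification of Boolean constraints that goes back to \citet{schaefer1978}. That least solutions of Horn constraints grow when constraints are added is a standard fact, used recently by \citet{wang2026} in a dichotomy for a different stability problem. To our knowledge, the criteria in Theorems~\ref{thm:exist} and~\ref{thm:four} are new.

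\section{Conclusion}\label{sec:concl}
On consistent pairs, c-stable fixpoints represent the answer sets of all choice programs under every activation, and for the standard activations they extend partial stable models. With the lenient operator they exist for every coherent program. For heads with finite domains that include the atoms, safety of solutions decides whether facts can be respected as well, and whether $\LPST$ has a four-valued representation.

Some questions remain. The two characterizations use finite domains, and we do not know their counterparts for infinite ones. We make no claim that the operators can be evaluated efficiently. In particular, for activations that are not lower-monotone the minimality test takes place inside a single step of the lower bound. Finally, Theorem~\ref{thm:exist} gives only a lower bound on the complexity of deciding existence.

\appendix
\section{Proofs}
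We use the following consequences of the definitions without further mention. If $(x,y)\leq_i(x',y')$ are consistent, then $R^\circ(x,y)\subseteq R^\circ(x',y')$ and $\Qc(x',y')\subseteq\Qc(x,y)$. For $z\in[x,y]$,
\[
R^\circ(x,y)\subseteq\Pc^l(x,y)\subseteq\Pc(z)\subseteq\Pc^u(x,y).
\]
By \eqref{eq:perm}, $\Sol(R^\circ(x,y))\subseteq L(x,y)\subseteq\widehat L(x,y)$.

\subsection{Proofs for Section~\ref{sec:ops}}

\begin{proof}[Proof of Proposition~\ref{prop:ndao}]
At $(x,x)$ the sets $R^\circ$, $R^v$, $\Pc^l$ and $\Pc^u$ all equal $\Pc(x)$. So $L$, $\widehat L$ and $U$ all take the value $\Sol(\Pc(x))$, also when it is empty. This is exactness.

Let $(x,y)\leq_i(x',y')$ be consistent. Any $v\in L(x',y')$ satisfies the heads of $R^\circ(x',y')$, hence those of $R^\circ(x,y)$. By \eqref{eq:restrict} it contains a member of $\Sol(R^\circ(x,y))\subseteq L(x,y)$.

Suppose the lenient operator adds $m(x',y')$. Then $x\neq y$ and $R^\circ(x,y)$ is satisfiable, so it also adds $m(x,y)$. By \eqref{eq:restrict}, $m(x,y)$ is contained in every solution of $R^\circ(x',y')$, and hence in $m(x',y')$.

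Finally, a member of $U(x',y')$ is given by a selection $g$ on $\Qc(x',y')\neq\emptyset$. Extending $g$ to $\Qc(x,y)$ gives a member of $U(x,y)$ that contains it.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:agree}]
Ad 1. Both activations are $\leq_i$-monotone on consistent pairs, so $R^\circ=R^v=R$.

Ad 2. Each standard activation accepts the literal $a$ iff $a\in x$, and the literal $\lnot a$ iff $a\notin y$. Thus $R=\LPST$ and item 1 applies.

Ad 3. Every set $Q$ of rules has the solution $D(Q)$, so $\Pc^u(x,y)\in\Qc(x,y)$. A member of $U(x,y)$ therefore lies between a solution of $\Pc^u(x,y)$ and $D(\Pc^u(x,y))$. By upward closure it is itself a solution. Conversely, $w\in\Sol(\Pc^u(x,y))$ is obtained from the selection $g(Q)=w\cap D(Q)$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:stable}}

\begin{proof}[Proof of Proposition~\ref{prop:halves}]
Ad 1. The map $h(u)=y\cap D(R^\circ(u,y))$ is monotone on $[\emptyset,y]$. As $y$ is a model and $R^\circ(u,y)\subseteq\Pc(y)$, \eqref{eq:restrict} gives $h(u)\in L(u,y)$. Apply Fact~\ref{fact:iter}.

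Ad 2. Let $\Oc$ be exact and let $\Oc_u(x,\cdot)$ construct a set from $x$. If the sequence consists of $x$ alone, then $x\in\Oc_u(x,x)=\IC_\Pc(x)$. Otherwise its second element contains $x$ and belongs to $\IC_\Pc(x)$.

Conversely, let $x\subseteq w\in\IC_\Pc(x)$. Choose $g(Q)\in\Sol(Q)$ for all satisfiable $Q\subseteq\Pc$, with $g(\Pc(x))=w$. For $u\supseteq x$ let $h(u)=\bigcup_{Q\in\Qc(x,u)}g(Q)$. This map is monotone. Since $\Pc(x)\in\Qc(x,u)$, we have $x\subseteq h(u)\in U(x,u)$. Apply Fact~\ref{fact:iter} on $[x,\Ac]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Ad 1. Let $(x_\alpha)$ be a lower sequence that ends in $x$, and let $u$ be $(x,y)$-closed. We show $x_\alpha\subseteq u$ by induction. Only successor steps need an argument. Assume $x_\alpha\subseteq u$ and put $v=x_{\alpha+1}$. Whether $v$ belongs to $L(x_\alpha,y)$ or equals $m(x_\alpha,y)$, we have $v\subseteq D(R^v(x_\alpha,y))$. As $v\subseteq x$, the set $u$ is $(v,y)$-closed, and it lies in $[x_\alpha,y]$. By \eqref{eq:perm},
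\[
v\subseteq x\cap D(R(u,y))\subseteq u.
\]

Ad 2. If $(x,x)$ is c-stable, then $x\in\IC_\Pc(x)$ by exactness, so $x$ is a model. It is founded in itself by item 1.

Conversely, let $x$ be an $R$-answer set. The set $x\cap D(\Pc(x))$ is $(x,x)$-closed, because $R(u,x)\subseteq\Pc(x)$ for all $u\subseteq x$. Hence $x\subseteq D(\Pc(x))$, and so $x\in\IC_\Pc(x)$. Thus $x$ belongs to both components of $\Oc(x,x)$, and the one-element sequence serves as upper sequence. For the lower sequence there are two cases.
\begin{itemize}
\item Let $R$ be lower-monotone. The map $h(u)=x\cap D(R(u,x))$ is monotone on $[\emptyset,x]$, and $h(u)\in\Sol(R(u,x))\subseteq L(u,x)$ by \eqref{eq:restrict}. Its least fixpoint is $(x,x)$-closed and therefore equals $x$. Apply Fact~\ref{fact:iter}.
\item Otherwise, as $x$ is the only $(x,x)$-closed set, $R^x(\emptyset,x)=\Pc(x)$. Hence $x\in L(\emptyset,x)$, and $\emptyset,x$ is a lower sequence.
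\end{itemize}

Ad 3. Let $\Phi(u,w)$ be the set of heads of the rules whose positive body atoms lie in $u$ and whose negated body atoms lie outside $w$. Let $\Gamma(w)$ be the least fixpoint of $\Phi(\cdot,w)$. The map $\Gamma$ is antitone, and the partial stable models \citep{przymusinski1990} are the consistent pairs with $x=\Gamma(y)$ and $y=\Gamma(x)$. A set of atomic heads has exactly one solution, so $\widehat L=L$. By Proposition~\ref{prop:agree},
\[
\Oc(x,y)=(\{\Phi(x,y)\},\{\Phi(y,x)\}).
\]
Hence, for consistent $(x,y)$, the lower bound constructs $x$ from $\emptyset$ iff $x=\Gamma(y)$. Assume that this holds. For $u\supseteq x$ we have $\Phi(u,x)\supseteq\Phi(x,y)=x$, so $\Phi(\cdot,x)$ maps $[x,\Ac]$ into itself. Since $x=\Gamma(y)\subseteq\Gamma(x)$, its least fixpoint on this interval is $\Gamma(x)$. So the upper bound constructs $y$ from $x$ iff $y=\Gamma(x)$.

Ad 4 and 5. By coherence, for each consistent $(x,y)$ the set $\Pc(x)$ belongs to $\Qc(x,y)$, and its subset $R^\circ(x,y)$ is satisfiable. We choose a solution $g(Q)$ of each satisfiable $Q\subseteq\Pc$ and define a map $A_l$ as follows.
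\begin{itemize}
\item For item 4, let $g$ be arbitrary. Put $A_l(x,x)=g(\Pc(x))$, and $A_l(x,y)=m(x,y)$ for $x\neq y$. Then $A_l(x,y)\in\widehat L(x,y)$.
\item For item 5, let $g(Q)$ be the value of the monotone choice at the set of heads of $Q$. Put $A_l(x,y)=g(R^\circ(x,y))$. Then $A_l(x,y)\in L(x,y)$.
\end{itemize}
In both cases put $A_u(x,y)=\bigcup_{Q\in\Qc(x,y)}g(Q)$. Then $A_u(x,y)\in U(x,y)$ and $A_l(x,x)=A_u(x,x)=g(\Pc(x))$.

Let $(x,y)\leq_i(x',y')$ be distinct consistent pairs, so that $x\neq y$. Clearly $A_u(x',y')\subseteq A_u(x,y)$. We claim that $A_l(x,y)\subseteq A_l(x',y')$. For item 5 this is the monotonicity of the choice. For item 4, \eqref{eq:restrict} shows that $m(x,y)$ is contained in every solution of $R^\circ(x',y')$, and $A_l(x',y')$ is either such a solution or the intersection of all of them.

So $A=(A_l,A_u)$ is $\leq_i$-monotone. Its values are consistent, because
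\[
A_l(x,y)\subseteq A_l(x,x)=A_u(x,x)\subseteq A_u(x,y).
\]
Let $(x,y)$ be the pair given by Fact~\ref{fact:wf}. Applying Fact~\ref{fact:iter} to $A_l(\cdot,y)$ on $[\emptyset,y]$ and to $A_u(x,\cdot)$ on $[x,\Ac]$ shows that $(x,y)$ is c-stable.

It remains to give the two monotone choices. If $w$ satisfies all heads, take $f(H)=w\cap D(H)$. If all heads are Horn, take $f(H)=\bigcap\Sol(H)$. Its intersection with the domain of any $C\in H$ is an intersection of satisfiers of $C$, so it is a solution. It is monotone by \eqref{eq:restrict}.
\end{proof}

\subsection{Proofs for Section~\ref{sec:safe}}
If $v\subseteq D(H')$, then by \eqref{eq:restrict} some solution of $H'$ contains $v$ iff $H'\cup v$ is satisfiable. A choice atom with a finite domain is equivalent to a propositional formula, so the compactness theorem applies to subsets of $\Hc\cup\Ac$.

\begin{proof}[Proof of Theorem~\ref{thm:exist}]
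$4\Rightarrow1$ follows from Theorem~\ref{thm:main}(5). For $1\Rightarrow2$, take $\Oc^\LPST_\Pc$.

$3\Rightarrow4$. For satisfiable $H\subseteq\Hc$, let $\sigma(H)$ be the set of all $a\in D(H)$ such that
\[
H'\cup\{a\}\text{ is satisfiable for every satisfiable $H'$ with }H\subseteq H'\subseteq\Hc.
\]
When $H$ grows, $D(H)$ grows and fewer sets $H'$ are tested, so $\sigma$ is monotone. It remains to show that $\sigma(H)$ satisfies each $C\in H$.

Put $B=\sigma(H)\cap\dom(C)$. This set is finite, and its atoms belong to $\Hc$. Adding them one at a time shows:
\begin{equation}\label{eq:add}
H'\cup B\text{ is satisfiable for every satisfiable $H'$ with }H\subseteq H'\subseteq\Hc.
\end{equation}
In particular $\{C\}\cup B$ is satisfiable. By condition 3 it has a safe solution $v$, and $B\subseteq v\subseteq\dom(C)$. Let $a\in v$, and let $H'$ be as in \eqref{eq:add}. Then $H'\cup B$ is a satisfiable subset of $\Hc$ that includes $\{C\}\cup B$, so it has a solution containing $v$. Hence $H'\cup\{a\}$ is satisfiable. This shows $a\in\sigma(H)$, so $v=B$ and $B\in\sat(C)$.

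$2\Rightarrow3$ and NP-hardness. Suppose that $H_0=\{C\}\cup B$ is satisfiable and has no safe solution. Let $v_1,\ldots,v_k\subseteq\dom(C)$ be its solutions. For each $i$ there is a satisfiable $H_i$ with $H_0\subseteq H_i\subseteq\Hc$ such that $H_i\cup v_i$ is unsatisfiable. By compactness we can take $H_i$ finite. Let $\beta_i$ consist of the literals $a$ for $a\in v_i$ and $\lnot a$ for $a\in\dom(C)\setminus v_i$.

Let $\varphi$ be a finite set of clauses over a finite set $V$ of atoms. Give each $q\in V$ a new copy $q'$, and take all these atoms outside $D(H_1)\cup\dots\cup D(H_k)$. For a clause $K$, let $\overline K$ consist of the complements of its literals. The finite normal choice program $\Pc_\varphi$ over $\Hc$ has the rules
\begin{align*}
&G\leftarrow &&\text{for }G\in H_0,\\
&q\leftarrow\lnot q'\quad\text{and}\quad q'\leftarrow\lnot q&&\text{for }q\in V,\\
&G\leftarrow\beta_i,\overline K&&\text{for }1\leq i\leq k,\ G\in H_i,\ K\in\varphi.
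\end{align*}
A set $z$ satisfies at most one $\beta_i$. So the heads of $\Pc_\varphi(z)$ consist of members of a single $H_i$ and of atoms outside $D(H_i)$. Hence $\Pc_\varphi$ is coherent.

Let $(x,y)$ be a c-stable fixpoint of an exact operator for $\Pc_\varphi$ that respects facts. We claim that $x$ satisfies $\varphi$. As $x$ satisfies $H_0$, we have $x\cap\dom(C)=v_i$ for some $i$. By Proposition~\ref{prop:halves}(2), some $w\in\IC_{\Pc_\varphi}(x)$ contains $x$. If $x$ falsified a clause of $\varphi$, every member of $H_i$ would be a head of $\Pc_\varphi(x)$. Then $w$ would satisfy $H_i\cup v_i$, which is impossible. This proves the claim.

Taking $V=\emptyset$ and letting $\varphi$ consist of the empty clause shows that condition 2 fails. No new atoms are needed for this.

Now let $\Ac$ be infinite, so that $\Pc_\varphi$ can be formed for every $\varphi$ after renaming its atoms. Suppose $t\subseteq V$ satisfies $\varphi$, and put
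\[
x=v_1\cup t\cup\{q'\mid q\in V\setminus t\}.
\]
No rule of the third kind is in $\Pc_\varphi(x)$. The set $x$ is a model, $x\subseteq D(\Pc_\varphi(x))$, and $\Pc_\varphi(x)\subseteq\LPST(\emptyset,x)$. So $x$ is an $\LPST$-answer set. Together with the claim, this shows that the operator assigned to $\Pc_\varphi$ has a c-stable fixpoint iff $\varphi$ is satisfiable. The sets $H_0,\ldots,H_k$ do not depend on $\varphi$, so the reduction takes polynomial time.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:four}]
$1\Rightarrow2$. Suppose $v\in\Sol(H)$ is not safe. Then $H'\cup v$ is unsatisfiable for some satisfiable $H'$ with $H\subseteq H'\subseteq\Hc$. By compactness, $F\cup w$ is unsatisfiable for some finite $F\subseteq H'$ and finite $w\subseteq v$. Choose a finite $H_0\subseteq H$ with $w\subseteq D(H_0)$. Put $x=v\cap D(H_0)$ and $H_1=H_0\cup F$. Then $x$ is a finite solution of $H_0$, the set $H_1$ is satisfiable, and no solution of $H_1$ contains $x$. In particular $x\neq\emptyset$. Let
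\[
\Pc=\{G\leftarrow\ \mid G\in H_0\}\ \cup\ \{G\leftarrow\lnot a\mid G\in H_1,\ a\in x\}.
\]
The set of heads of $\Pc(z)$ is $H_0$ if $x\subseteq z$, and $H_1$ otherwise. So $\Pc$ is coherent. The set $x$ is a model contained in the domains of the heads of the facts, so it is an $\LPST$-answer set.

Let $\Oc$ be a four-valued ndao for $\Pc$, and suppose that $\Oc_u(x,\cdot)$ constructs $x$ from $\emptyset$. Since $x$ is finite and non-empty, the sequence first reaches $x$ at a successor ordinal. So $x\in\Oc_u(x,u)$ for some $u\subsetneq x$. From $(u,u)\leq_i(x,u)$ we get
\[
\Oc_u(x,u)\preceq^H\IC_\Pc(u)=\Sol(H_1).
\]
Thus a solution of $H_1$ contains $x$, a contradiction. Hence condition 1 fails.

$2\Rightarrow1$. Let $\Pc$ be coherent and over $\Hc$. Let $\Oc$ agree with $\Oc^\LPST_\Pc$ on consistent pairs. For an inconsistent pair $(x,y)$ put $\Oc_l(x,y)=\{\Ac\}$ and
\[
\Oc_u(x,y)=\{v\mid \{v\}\preceq^H U(s,t)\text{ for every consistent }(s,t)\leq_i(x,y)\}.
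\]
By coherence the values on consistent pairs are non-empty, and hence the displayed family contains $\emptyset$.

To check monotonicity, let $(x,y)\leq_i(x',y')$. If $(x',y')$ is consistent, so is $(x,y)$, and Proposition~\ref{prop:ndao} applies. Otherwise $\Oc_l(x,y)\preceq^S\{\Ac\}=\Oc_l(x',y')$. For the upper bound, $\Oc_u(x',y')\preceq^H\Oc_u(x,y)$ holds by definition if $(x,y)$ is consistent, and $\Oc_u(x',y')\subseteq\Oc_u(x,y)$ if it is not. So $\Oc$ is a four-valued ndao.

Suppose $(x,x)$ is four-valued c-stable. Its lower sequence stays within $[\emptyset,x]$, and $x\in\IC_\Pc(x)$. So $(x,x)$ is c-stable for $\Oc^\LPST_\Pc$, and $x$ is an $\LPST$-answer set by Theorem~\ref{thm:main}(2).

Conversely, let $x$ be an $\LPST$-answer set. By Theorem~\ref{thm:main}(2) and Proposition~\ref{prop:agree}(1), $x\in\IC_\Pc(x)$ and there is a lower sequence $(x_\alpha)_{\alpha\leq\gamma}$ from $\emptyset$ to $x$ with $x_{\alpha+1}\in\Sol(\Pc^l(x_\alpha,x))$. We may assume that $x_\alpha\subsetneq x$ for $\alpha<\gamma$. It suffices to show that this is also an upper sequence, that is, $x_{\alpha+1}\in\Oc_u(x,x_\alpha)$ for $\alpha<\gamma$.

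Let $(s,t)\leq_i(x,x_\alpha)$ be consistent. Then $z=s\cup x_\alpha$ lies both in $[s,t]$ and in $[x_\alpha,x]$. So $\Pc^l(x_\alpha,x)\subseteq\Pc(z)$, and $\Pc(z)$ is satisfiable. As $x_{\alpha+1}$ is safe,
\[
\{x_{\alpha+1}\}\preceq^H\IC_\Pc(z)=U(z,z)\preceq^H U(s,t).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dich}]
If all members are 1-valid, then $D(H)\in\Sol(H)$ for every $H$. So $D$ is a monotone choice and every solution is safe. If all members are Horn, the proof of Theorem~\ref{thm:main}(5) gives a monotone choice. If all have exactly one satisfier, each satisfiable $H$ has exactly one solution, which is safe by \eqref{eq:restrict}.

For the converses, suppose that some $N\in\Hc$ is not 1-valid. We claim that \emph{a safe solution of a finite $H\subseteq\Hc$ is contained in every solution $t$ of $H$.} Let $e$ be a maximal satisfier of $N$, and pick $d\in\dom(N)\setminus e$. For each $a\in D(H)\setminus t$, form a copy $N_a$ of $N$ by renaming $d$ to $a$ and the other atoms to new atoms outside $D(H)$, using different new atoms for different $a$. Let $e_a$ be the copy of $e$, and put
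\[
H'=H\cup\bigcup_{a\in D(H)\setminus t}(\{N_a\}\cup e_a).
\]
Then $H'\subseteq\Hc$, and $t\cup\bigcup_a e_a$ satisfies $H'$. Any solution of $H'$ contains $e_a$ and satisfies $N_a$. By maximality it meets $\dom(N_a)$ exactly in $e_a$, so it omits $a$. A safe solution of $H$ is contained in a solution of $H'$, and hence in $t$. This proves the claim.

If some $C\in\Hc$ is not Horn, then, its domain being finite, it has satisfiers $s$ and $t$ with $s\cap t\notin\sat(C)$. Both are solutions of $\{C\}\cup(s\cap t)$. A safe solution of this set would contain $s\cap t$ and, by the claim, be contained in it. That is impossible, so condition 3 of Theorem~\ref{thm:exist} fails.

If some $C\in\Hc$ has two satisfiers, one of them is not contained in the other. By the claim it is not a safe solution of $\{C\}$, so condition 2 of Theorem~\ref{thm:four} fails.
\end{proof}

\end{document}
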